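# Covariate Adjusted Regression with Two Bins or a Hidden Confounder

Claude

*Autonomous unpublished manuscript*

**Abstract:** In covariate adjusted regression, the response and the predictors are seen only after multiplication by unknown functions of a common confounder. Existing estimators smooth over the confounder or sort it into a growing number of bins, so they need its exact value. We show that one binary digit can be enough. Suppose that the confounder is univariate, with a smooth positive density on a compact interval, that the distorting function of one predictor has a nonvanishing derivative, and that the logarithms of the distorting functions trace a smooth curve without straight segments. Suppose that only a two-level classification of the confounder is recorded, with an unknown cut point or an unknown smooth classification probability, subject to an endpoint condition. Then the law of the undistorted variables is identified, with no parametric or smoothness assumption on that law. A minimum distance estimator of the regression coefficients is consistent, given a bound on three derivatives. It is root-$n$ consistent and asymptotically normal under further smoothness and moment conditions if the law of that predictor is ordinary smooth in the sense of deconvolution. If the predictor has a smooth density with jumps at both ends of its range, and two further endpoint conditions hold, the same conclusions hold with no record of the confounder at all. Examples show that endpoint conditions are needed, and that for lognormal variables the information about the least squares coefficients can be zero.

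**Keywords:** Binning; Blind deconvolution; Identifiability; Multiplicative effects; Proxy variables; Residual confounding.

**Running Title:** CAR with Two Bins

## 1. Introduction

Clinical measurements often depend on body size. In the diabetes study of Willems, Saunders, Hunt and Schorling (1997), blood pressure and glycosylated hemoglobin both vary with body mass index, and one would like to know how they are related once this dependence is removed. Covariate adjusted regression (CAR; Şentürk and Müller (2005)) describes the observed variables as

$$\tilde Y=\psi(U)Y,\qquad \tilde X=\phi(U)X,$$

where $U$ is the confounder, $\psi$ and $\phi$ are unknown functions with mean one, and $(X,Y)$ is independent of $U$. The target is the regression of $Y$ on $X$.

Şentürk and Nguyen (2006) compared three ways of using $U$: equidistant bins, nearest neighbor bins and local polynomials. Later work treated nonlinear regression (Cui, Guo, Lin and Zhu (2009)), nonparametric regression (Delaigle, Hall and Zhou (2016)) and combined additive and multiplicative distortions (Zhang (2019)). All these methods compare subjects whose values of $U$ are nearly equal. They fail when $U$ is available only in categories, because the confounding within each category remains (Cochran (1968)). Yet categories are common. As Şentürk and Nguyen recount, the diabetes data were first analyzed in three strata of body mass index.

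We ask how many bins are really needed. Under conditions on the shape of the distorting functions, two bins identify the model, however large the distortion within each bin. For predictors with sharply bounded range, the confounder can often be left unrecorded. Root-$n$ estimation is possible in both cases under the further conditions of Theorem 2. The structure we exploit is already part of CAR: a single variable drives all the distortions, so they lie on a curve.

Proxy methods in causal inference typically need a known error mechanism, or two proxies and a rank or completeness condition (Kuroki and Pearl (2014); Miao, Geng and Tchetgen Tchetgen (2018); Vollmer, Pfister and Weichwald (2026)). A binary proxy cannot be complete for a continuous confounder. The closest results concern signals of low dimension observed with unknown noise (Janzing, Peters, Mooij and Schölkopf (2009); Schennach and Hu (2013); Gassiat, Le Corff and Lehéricy (2022)). In that setting Capitao-Miniconi and Gassiat (2023) and Capitao-Miniconi, Gassiat and Lehéricy (2023) obtain rates $n^{-1/2+\epsilon}$ for the radius of a sphere and for the characteristic function of the signal. These papers require the noise to split into independent parts. Here the role of the noise is played by $(X,Y)$, whose dependence is the object of interest.

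Several of our tools come from other fields. The estimating equation for two bins is the cross relation of Xu, Liu, Tong and Kailath (1995). The operator in Lemma 2 is a continuous resultant of the kind studied by Gohberg and Heinig (1976). Separating convolution factors by their complex zeros is an idea of Lane and Bates (1987), and our passage from linear to nonlinear stability follows Stefanov and Uhlmann (2009). The main new step is a rigidity property of measures on curves, Lemma 3.

Section 2 gives the model and the identification theorem. The estimators and their limit theory are in Section 3, and Section 4 contains examples and limitations. The technical conditions and the proofs are in the Appendix.

## 2. Covariate Adjusted Regression Without the Exact Confounder

Consider the regression

$$Y=\gamma_0+\sum_{r=1}^p\gamma_rX_r+e,\qquad E(e)=E(eX_r)=0. \tag{1}$$

Thus $\gamma$ is the vector of population least squares coefficients, and the usual linear model is a special case. Write $Z=(Z_0,\dots,Z_p)=(Y,X_1,\dots,X_p)$ and $\phi_0=\psi$. The observed variables are

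$$\tilde Z_r=\phi_r(U)Z_r,\qquad E\{\phi_r(U)\}=1,\qquad r=0,\dots,p. \tag{2}$$

We study two designs, each with $n$ independent observations.

* **Two bins.** We observe $(\tilde Z,W)$ with $W\in\{1,2\}$. Either $W$ records on which side of an unknown cut point $U$ lies, or $P(W=1\mid U=u)$ is an unknown smooth function. The second case covers dichotomized noisy measurements of $U$.
* **Hidden confounder.** We observe $\tilde Z$ alone, and set $W\equiv1$.

Let $A(u)=(\log\phi_r(u))_{r=0}^p$. We single out $X_1$ and write points of $\mathbb R^{p+1}$ as $(x,y)$, where $x$ is coordinate $1$ and $y\in\mathbb R^p$ collects the others.

Conditions C1–C3 of the Appendix require that $U$ have a positive $C^1$ density on an interval $[u_-,u_+]$, that $\phi_1'\ne0$, and that $A$ be a $C^2$ curve without straight segments. They also require $Z$ to be independent of $(U,W)$, with finite variances and no zero values.

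For two bins, C4 asks that the curve not be collinear at its two ends and the cut point, or that $P(W=1\mid U=u)$ differ at the two ends.

For a hidden confounder, C5 asks that $\log|X_1|$ have a smooth positive density on a compact interval. The conditional laws of the other variables must vary smoothly over this interval, and those at its two ends must not be nontrivial rescalings of each other. Finally, some $\phi_r$ with $r\neq1$ must differ at $u_-$ and $u_+$.

**Theorem 1.** *Assume C1–C3, together with C4 for two bins or C5 for a hidden confounder. Within the model defined by these conditions, the law of the observations determines the law of $A(U)$ and the law of $Z$, and hence $\gamma$.*

To see the idea, let $\nu_j$ be the law of $A(U)$ given $W=j$, with Laplace transform

$$N_j(z,\eta)=\int e^{zx+\eta\cdot y}\,d\nu_j(x,y).$$

For $t\in\mathbb R$ and $\eta\in\mathcal E=[1/(2p),1/p]^p$, independence gives

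$$M_j(t,\eta):=E\Big\{|\tilde X_1|^{it}\prod_{r\ne1}|\tilde Z_r|^{\eta_r}\,\Big|\,W=j\Big\}=\Psi(t,\eta)N_j(it,\eta), \tag{3}$$

where $\Psi(t,\eta)=E\{|X_1|^{it}\prod_{r\ne1}|Z_r|^{\eta_r}\}$.

For fixed $\eta$, the complex zeros of $N_1(\cdot,\eta)$ accumulate along a vertical line. A second bin, or the edges of $X_1$, allows all but finitely many of them to be told apart from the zeros of $\Psi$. This determines $N_1(\cdot,\eta)$ up to a rational factor. Curvature then removes that factor.

## 3. Estimation Procedures

The estimators have two steps. The first fits the laws $\nu_j$, and the second corrects the sample moments.

Let $\hat M_j$ be the sample version of (3). Represent $\nu_j$ as the law of $a_j(V)$, where $V$ is uniform on $[0,1]$ and the curve $a_j=(a_j^x,a_j^y)$ has $a_j^x$ increasing. Put

$$N_a(t,\eta)=\int_0^1\exp\{ita^x(v)+\eta\cdot a^y(v)\}\,dv .$$

Distances are measured in the real Hilbert space $\mathcal H$ of complex functions with norm

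$$\|K\|^2=\int_{\mathcal E}\int_{\mathbb R}|K(t,\eta)|^2(1+t^2)^{-3}\,dt\,d\eta .$$

Fix an integer $s\ge3$ and a constant $D$. Call a function *admissible* if it and its weak derivatives up to order $s$ are bounded by $D$. Let $\mathcal A$ be the set of admissible curves with $(a^x)'\ge1/D$.

A common translation of the $\nu_j$ can be absorbed into $\Psi$. We therefore translate them so that $\int a_1=0$, and restore the scale in the second step.

### 3.1. Estimation from two bins

Let $\Theta$ consist of the pairs $\theta=(a_1,a_2)\in\mathcal A^2$ with $\int a_1=0$. Equation (3) suggests the discrepancy

$$\Gamma_n(\theta)=\hat M_1N_{a_2}-\hat M_2N_{a_1}.$$

It involves neither the law of $Z$ nor the mechanism that produces $W$.

### 3.2. Estimation with a hidden confounder

Under C5, $\Psi(\cdot,\eta)$ is the Fourier transform of a positive function on a compact interval. We describe this function by its total mass $e^{\alpha_0(\eta)}$ and its quantile function $\alpha(\cdot,\eta)$.

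Let $\Theta$ consist of the triples $\theta=(a_1,\alpha,\alpha_0)$ such that $a_1\in\mathcal A$, $\int a_1=0$ and $|a_1^y(1)-a_1^y(0)|\ge1/D$, while $\alpha$ and $\alpha_0$ are admissible on $[0,1]\times\mathcal E$ and on $\mathcal E$, with $\partial_v\alpha\ge1/D$. Put

$$\Gamma_n(\theta)=\Psi_\theta N_{a_1}-\hat M_1,\qquad \Psi_\theta(t,\eta)=\int_0^1\exp\{it\alpha(v,\eta)+\alpha_0(\eta)\}\,dv .$$

### 3.3. The regression coefficients

In either design, let $\hat\theta$ be a measurable minimizer of $\|\Gamma_n\|$ over $\Theta$, which is compact in $C^{s-1}$. With $n_j$ the number of observations having $W=j$, and $\mathbf e_r$ the coordinate vectors, set

$$\hat\mu(\lambda)=\sum_j\frac{n_j}n\int_0^1e^{\lambda\cdot\hat a_j(v)}dv,\qquad 
\hat\rho_{rr'}=\frac{\hat\mu(\mathbf e_r+\mathbf e_{r'})}{\hat\mu(\mathbf e_r)\hat\mu(\mathbf e_{r'})}.$$

The population version of $\hat\rho_{rr'}$ is unaffected by translation and equals $E\{\phi_r(U)\phi_{r'}(U)\}$. As in Hwang (1986), we estimate $E(Z_r)$ and $E(Z_rZ_{r'})$ by

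$$n^{-1}\sum_i\tilde Z_{ri}\qquad\text{and}\qquad (n\hat\rho_{rr'})^{-1}\sum_i\tilde Z_{ri}\tilde Z_{r'i}.$$

Substituting these into the normal equations for (1) defines $\hat\gamma$.

Condition C6 says that the true functions have $s$ continuous derivatives and that $D$ is large enough. Condition C7 says that $|\Psi(t,\eta)|$ decays no faster than $|t|^{-b}$ on a relatively dense set of $t$.

**Theorem 2.** *Assume the conditions of Theorem 1, and C6 with $s\ge3$.*

*(a) In both designs, $\hat\gamma\to\gamma$ almost surely.*

*(b) Suppose also that $E|Z|^4<\infty$. For two bins assume C7 and $s\ge b+7$. For a hidden confounder assume $s\ge7$. Then there is a centered, square integrable function $\chi$ such that*

$$\sqrt n(\hat\gamma-\gamma)=n^{-1/2}\sum_{i=1}^n\chi(\tilde Z_i,W_i)+o_p(1).$$

*In particular, $\sqrt n(\hat\gamma-\gamma)$ is asymptotically normal with mean zero.*

For a coefficient with positive limiting variance, a confidence interval follows by splitting the sample into a fixed number of equal parts and applying Student's interval to the resulting estimates.

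## 4. Examples and Limitations

**Example 1.** The simulation study of Şentürk and Nguyen (2006) has $\psi(u)\propto(u+3)^2$ and $\phi_1(u)\propto u+10$. The ratio $(\log\psi)'/(\log\phi_1)'$ is strictly monotone, so C2 holds, and C4 holds for every cut point. Two bins therefore give a consistent estimator in that model.

Condition C7 holds with $b=0$ if $X_1$ takes finitely many values. It holds with $b=1$ if the function $h$ in C5 is positive and $C^1$ on a compact interval, by the proof of Lemma 1(b).

**Example 2.** Let $p=1$, and let $e$ be nondegenerate, independent of $X$, with a finite fourth moment. Suppose that $Y$ is positive and bounded away from zero, and that $X$ has a smooth positive density on a compact subinterval of $(0,\infty)$. The conditional laws of $Y$ have equal variances, so none is a nontrivial rescaling of another. If C1–C3 hold, $\psi(u_-)\neq\psi(u_+)$ and C6 holds with $s=7$, then the slope is estimable at rate root-$n$ without observing $U$.

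**Example 3.** The rescaling condition in C5 cannot be dropped. Let $X$ and $U$ be independent and uniform on $[1/2,3/2]$, and let $\zeta>0$ be independent of them with mean one and finite variance. For $c\ne c'$ in $(0,1)$, put

$$Y=(1-c+cX)\zeta,\qquad \phi_1(u)=u,\qquad \psi(u)=1-c'+c'u .$$

Then $E(Y\mid X)$ is linear with slope $c$, but the law of $(\tilde X,\tilde Y)$ is symmetric in $c$ and $c'$. Recording any cut of $U$ restores identification, by Theorem 1.

**Example 4.** The noncollinearity in C4 cannot be dropped. Let $U$ be uniform on $[0,2]$, cut at $1$. Up to normalizing constants, let $A(u)=(u,\epsilon\sin2\pi u)$, and let $(\log X,\log Y)$ be $(V,\epsilon'\sin2\pi V)$ plus an independent standard normal vector. For $0<\epsilon<\epsilon'$, exchanging $\epsilon$ and $\epsilon'$ changes $\operatorname{var}(\log Y)$ but not the law of the observations.

Condition C7 also cannot simply be deleted from Theorem 2(b), if the estimator is to be regular.

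**Proposition 1.** *Let $p=1$, let $U$ be uniform and cut into two bins, and let $(\log X,\log Y)$ be nondegenerate normal. Suppose that $\log\phi_1$ is linear and nonconstant, and that $\log\psi$ is $C^\infty$, nowhere analytic, and has a positive second derivative. In the model C1–C4, the Fisher information for the least squares slope $\gamma_1$ is zero at this law. Hence no regular root-$n$ estimator exists there.*

## 5. Discussion

Binning estimators remove confounding by making it nearly constant within bins. Theorems 1 and 2 show that the confounding left within a bin can itself be estimated, when one variable drives all distortions along a curved path. Since Theorem 1 recovers the whole law of $Z$, it also identifies correlations and nonlinear regression functions.

The assumption that a single confounder with a sharply bounded range accounts for all distortions is essential to our argument. The limit theory is pointwise, and we do not claim efficiency or minimal orders of smoothness. When C7 fails, as it does for normal predictors, we prove only consistency. Proposition 1 leaves open whether exact linearity of $E(Y\mid X)$ could restore the parametric rate in that case. The minimization in Section 3 is not convex, and we have not studied it numerically.

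## Appendix

### Technical Conditions

**C1.** $U$ has a positive $C^1$ density on $[u_-,u_+]$. The functions $\phi_r$ are positive and $C^2$, and satisfy (2).

**C2.** The derivative $\phi_1'$ does not vanish on $[u_-,u_+]$, and the curve $A$ contains no straight segment.

**C3.** $Z$ is independent of $(U,W)$, $E|Z|^2<\infty$, $P(Z_r=0)=0$ for all $r$, and $(X_1,\dots,X_p)$ has a nonsingular covariance matrix.

**C4.** One of the following holds.

(i) $W=1$ if $U\le u_c$ and $W=2$ otherwise, where $u_-<u_c<u_+$ and the points $A(u_-)$, $A(u_c)$, $A(u_+)$ are not collinear.

(ii) $\pi(u)=P(W=1\mid U=u)$ is $C^1$, $0<\pi<1$, and $\pi(u_-)\ne\pi(u_+)$.

**C5.** $\log|X_1|$ has a density $h_0$ on a compact interval $J$. There is a version $\Lambda_x$, on $(0,\infty)^p$, of the law of $(|Z_r|)_{r\ne1}$ given $\log|X_1|=x$ such that

$$h(x,\eta)=h_0(x)\int\prod_{r\ne1}y_r^{\eta_r}\,d\Lambda_x(y)$$

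is positive and $C^1$ in $x\in J$ for every $\eta\in\mathcal E$. The laws $\Lambda_x$ at the two ends of $J$ are either equal or not coordinatewise rescalings of each other. Moreover, $\phi_r(u_-)\ne\phi_r(u_+)$ for some $r\ne1$.

**C6.** The density of $U$, the $\phi_r$, and $\pi$ or $h$ where they occur, are $C^s$ in all their arguments. The constant $D$ is so large that the true parameter $\theta^0$ satisfies the inequalities defining $\Theta$ strictly.

**C7.** There is an integer $b\geq0$ such that, for each $\eta$ in a subset of $\mathcal E$ of positive measure, the set $\{t:|\Psi(t,\eta)|\ge c_\eta(1+|t|)^{-b}\}$ is thick for some $c_\eta>0$. A set is *thick* if, for some $T,\epsilon>0$, it meets every interval of length $T$ in measure at least $\epsilon$.

### Notation and lemmas

Functions on an interval are extended by zero, and $\partial$ is the distributional derivative on $\mathbb R$. For a compactly supported distribution $g$, put

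$$\mathcal Lg(z)=\langle g,e^{zx}\rangle,\qquad \|g\|_{-k}^2=\int|\mathcal Lg(it)|^2(1+t^2)^{-k}dt .$$

The distributions supported in an interval $I$ with $\|g\|_{-k}<\infty$ form the dual $H_I^{-k}$ of the Sobolev space $H^k(I)$. Thus multiplication by $C^k$ functions and $C^k$ changes of variable are bounded operations on them, and

$$\|g\|_0^2\le C\|g\|_{C^k(I)}\|g\|_{-k}. \tag{4}$$

A *profile* is a positive $C^1$ function $f$ on a compact interval $[l,l+\ell]$. Put $\kappa(f)=\ell^{-1}\log\{f(l+\ell)/f(l)\}$. Then

$$\partial f=\Delta+f',\qquad \Delta=f(l)\,(\delta_l-e^{\kappa(f)\ell}\delta_{l+\ell}), \tag{5}$$

where $f'$ is the ordinary derivative.

An *arc law* is the law of $(x,F(x))$, where the density $f$ of $x$ is a profile on an interval $I$ and $F:I\to\mathbb R^p$ is $C^2$. It is *curved* if $F$ is affine on no subinterval. Its transform satisfies $N(\cdot,\eta)=\mathcal Lf^\eta$ with $f^\eta=e^{\eta\cdot F}f$, and $\kappa(f^\eta)$ is affine in $\eta$. The $\nu_j$ are curved arc laws.

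**Lemma 1.** *Let $g$ range over $H_I^{-k}$, for a fixed compact interval $I$ and integer $k\geq0$.*

*(a) If $\mathcal T$ is thick, then $\|g\|_{-k}^2\le C\int_{\mathcal T}|\mathcal Lg(it)|^2(1+t^2)^{-k}dt$.*

*(b) We have $\|g\|_{-k}\asymp\|\partial g\|_{-k-1}$, and $\|g\|_{-k}\asymp\|g*f\|_{1-k}$ for every profile $f$. The latter is uniform over $C^1$-compact sets of profiles on a common interval.*

*Proof.* For $k=0$, (a) is the Logvinenko–Sereda theorem (see Kovrijkine (2001)). For general $k$, apply that case to $g$ convolved $k$ times with $e^{-x}1_{[0,1]}(x)$, whose Fourier transform has modulus comparable to $(1+t^2)^{-1/2}$.

For the first claim in (b), take $\mathcal T=\{|t|\ge1\}$. By (5) and the Riemann–Lebesgue lemma, $|\mathcal Lf(it)|\le C/(1+|t|)$ everywhere, and the reverse inequality holds on $\{|t|\ge T:\cos t\ell\le0\}$ for large $T$. This set is thick. Both bounds are uniform over compact sets of profiles. ∎

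**Lemma 2.** *Let $f_1,f_2$ be profiles on $I_1,I_2$, with lengths $\ell_j$ and $\kappa_j=\kappa(f_j)$. For $g_j\in H^{-k}_{I_j}$ put $T(g_1,g_2)=g_1*f_2-g_2*f_1$.*

*(a) The function $f_1*f_2$ determines the unordered pair $\{(\ell_1,\kappa_1),(\ell_2,\kappa_2)\}$.*

*(b) If $\kappa_1\ne\kappa_2$ and $T(g_1,g_2)=0$, then $\mathcal Lg_1=R\,\mathcal Lf_1$ for a rational function $R$ that is $O(|z|^{k+1})$ at infinity.*

*(c) If $\kappa_1\ne\kappa_2$, $g_{jn}\to0$ weakly in $H^{-k}_{I_j}$ for $j=1,2$, and $\|T(g_{1n},g_{2n})\|_{1-k}\to0$, then $\|g_{1n}\|_{-k}\to0$.*

*Proof.* Translate so that $I_j=[0,\ell_j]$.

(a) By (5), the atomic part of $\partial^2(f_1*f_2)$ is a positive multiple of

$$\delta_0-e^{\kappa_1\ell_1}\delta_{\ell_1}-e^{\kappa_2\ell_2}\delta_{\ell_2}+e^{\kappa_1\ell_1+\kappa_2\ell_2}\delta_{\ell_1+\ell_2}.$$

The negative atoms locate the lengths. If these differ, their masses give the $\kappa_j$. If they are equal, we know the sum and the product of the two numbers $e^{\kappa_j\ell_j}$.

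(b) The function $R=\mathcal Lg_1/\mathcal Lf_1=\mathcal Lg_2/\mathcal Lf_2$ is meromorphic. Put $m_j(z)=\max(1,e^{\ell_j\operatorname{Re}z})$. Then $|\mathcal Lg_j(z)|\le C(1+|z|)^km_j(z)$, and $\mathcal Lf_j'(z)=o\{m_j(z)\}$ as $|z|\to\infty$.

Every $z$ satisfies $|\operatorname{Re}z+\kappa_j|\ge|\kappa_1-\kappa_2|/2$ for some $j$. For that $j$ we have $|\mathcal L\Delta_j(z)|\ge c\,m_j(z)$, so (5) gives $|z\mathcal Lf_j(z)|\ge c\,m_j(z)/2$ when $|z|$ is large. Hence $R$ is holomorphic and $O(|z|^{k+1})$ outside a disc. It is therefore rational.

(c) The moments of $g_{jn}$ tend to zero. After subtracting functions supported in $I_j$ that tend to zero in $L^2$, we may assume that those of order less than $k$ vanish. Then $g_{jn}=\partial^kG_{jn}$, with $G_{jn}$ supported in $I_j$.

By Lemma 1(b), $G_{jn}\to0$ weakly in $L^2$, and $\partial T(G_{1n},G_{2n})\to0$ in $L^2$. Convolution with $f_j'$ is compact on $L^2$ of a bounded interval. Hence

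$$K_n=G_{1n}*\Delta_2-G_{2n}*\Delta_1\to0\quad\text{in }L^2 .$$

At the points $z_m=-\kappa_1+2\pi im/\ell_1$, $m\in\mathbb Z$, the function $\mathcal L\Delta_1$ vanishes and $|\mathcal L\Delta_2|\ge c>0$. Parseval's identity, used on $I_1$ and on finitely many of its translates, gives

$$\|G_{1n}\|_0^2\le C\sum_m|\mathcal LG_{1n}(z_m)|^2\le C\sum_m|\mathcal LK_n(z_m)|^2\le C\|K_n\|_0^2\to0 .\qquad∎$$

Let $N$ be the transform of an arc law. Say that an entire function $N^*$ is *tied* to $N$ if there is a $d$ such that, for every $\eta\in\mathbb C^p$,

$$Q(z)N^*(z,\eta)=P(z)N(z,\eta)$$

for some polynomials $P,Q$ of degree at most $d$, not both zero.

For this it suffices that $N^*(\cdot,\eta)/N(\cdot,\eta)$ be rational for all $\eta$ in a real set of positive measure. Indeed, one value of $d$ then works on a set that is not null. Linear dependence of the functions $z^mN^*$ and $z^mN$, $0\le m\le d$, is equivalent to the vanishing of all determinants formed by evaluating them at $2d+2$ points. These determinants are entire in $\eta$, so they vanish identically.

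Write $N[q]=\int_Iq(x)e^{zx+\eta\cdot F(x)}dx$, so that $N=N[f]$.

**Lemma 3.** *Let $N$ be the transform of a curved arc law $(f,F)$ over $I=[l,l']$, and let $N^*$ be tied to $N$.*

*(a) If $N^*$ is the transform of an arc law $(f^*,F^*)$ over $I$, then $f^*=f$ and $F^*-F$ is constant.*

*(b) Suppose that $f\in C^2(I)$ and*

$$N^*=N[q_0]+\eta\cdot N[q_1]+\sum_{x\in\{l,l'\}}S_x(z,\eta)\,e^{zx+\eta\cdot F(x)}, \tag{6}$$

*where $q_0$ and $q_1$ are $C^1$ on $I$ and the $S_x$ are polynomials. Then $N^*=(c_0+c_1z+c_2\cdot\eta)N$ for constants $c_0,c_1,c_2$.*

*Proof.* For $\omega\in\mathbb R^p$ outside countably many proper subspaces, $\omega\cdot F$ is affine on no subinterval. It suffices to prove both claims for $\eta$ restricted to each such line $\mathbb C\omega$. For (b), note that $c_0$ and $c_1$ are then fixed by the values at $\eta=0$, and the remaining coefficient is a directional derivative of $N^*/N$ at the origin, hence linear in $\omega$. We may therefore take $p=1$.

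*Step 1: stationary phase.* By Sard's theorem there is a countable dense set $\mathcal R\subset\mathbb R$ of regular values of $F'$ that avoids $F'(l)$ and $F'(l')$. For $\sigma\in\mathcal R$, the set $I_\sigma=\{x:F'(x)=\sigma\}$ is finite and interior to $I$. Since $F'$ is constant on no subinterval, $\bigcup_\sigma I_\sigma$ is dense in $I$, even if finitely many $\sigma$ are omitted.

By Dirichlet's approximation theorem and diagonalization, choose $\lambda_n\to\infty$ such that $e^{i\lambda_n\{F(x)-\sigma x\}}\to1$ for all $\sigma\in\mathcal R$ and $x\in I_\sigma\cup\{l,l'\}$. For (a), choose $\mathcal R$ and $\lambda_n$ to serve $F^*$ as well.

For a function $K(z,\eta)$, write $K_{n\sigma}(\tau)=K(i\tau-i\lambda_n\sigma,\,i\lambda_n)$, $\tau\in\mathbb R$. For $q\in C^1(I)$,

$$\lambda_n^{1/2}N[q]_{n\sigma}(\tau)\to\sum_{x\in I_\sigma}c_x\,q(x)e^{i\tau x}, \tag{7}$$

$$i\lambda_nN[q]_{n\sigma}(\tau)\to\left[\frac{q(x)e^{i\tau x}}{F'(x)-\sigma}\right]_{x=l}^{x=l'}\qquad\text{if }I_\sigma=\emptyset . \tag{8}$$

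Here the $c_x\ne0$ do not depend on $q$ or $\tau$. Formula (7) is the leading term of stationary phase. It holds for $C^2$ phases by rescaling near each stationary point and bounding the rest with van der Corput's lemma. Formula (8) follows from integration by parts and the Riemann–Lebesgue lemma.

Thus $N_{n\sigma}$, suitably normalized, converges to a nonzero exponential sum $B_\sigma$. Its set of frequencies is $I_\sigma$ if that set is nonempty, and $\{l,l'\}$ otherwise.

*Step 2: two consequences of being tied.*

(F1) *If $\epsilon_nN^*_{n\sigma}$ converges pointwise to an exponential sum $B^*$, for some scalars $\epsilon_n$, then $B^*$ is a constant multiple of $B_\sigma$.*

To see this, write the tying relation in the variable $\tau$ for the normalized functions, scale the coefficient vector of its two polynomials to length one, and pass to a subsequence. We get $QB^*=PB_\sigma$ with $(P,Q)\ne0$. Distinct exponentials are linearly independent over the polynomials, which gives (F1).

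(F2) *Suppose that, for a fixed $m$ and every $\sigma\in\mathcal R$, $(i\lambda_n)^{-m}N^*_{n\sigma}(\tau)/N_{n\sigma}(\tau)\to c(\sigma)$ whenever $B_\sigma(\tau)\neq0$. If $c(\sigma)=0$ for all large $\sigma$, then $c(\sigma)=0$ for all but finitely many $\sigma$.*

Fix a $\tau$ at which no $B_\sigma$ vanishes. The same argument, in the variable $\sigma$, gives $Q(\sigma)c(\sigma)=P(\sigma)$ on $\mathcal R$ with $(P,Q)\ne0$. Now $P$ has infinitely many zeros, so $P=0$ and $Q\ne0$. This proves (F2).

*Step 3: if $q\in C^1(I)$ and $N[q]$ is tied to $N$, then $q$ is a multiple of $f$.* Subtract a multiple of $f$ so that $q(l)=0$. By (7), (8) and (F1), the ratio in (F2), with $m=0$, converges to some $c(\sigma)$. Moreover $q=c(\sigma)f$ on the frequencies of $B_\sigma$. For large $\sigma$ these include $l$, so $c(\sigma)=0$. By (F2), $q$ vanishes on a dense set.

*Step 4: proof of (a).* Apply (7) and (8) to both arcs. By (F1) the two limits have the same frequencies, so $F^{*\prime}=\sigma$ on $I_\sigma$. Hence $F^{*\prime}=F'$ on a dense set, and $F^*=F+c$. Then $N[f^*]=e^{-c\eta}N^*$ is tied to $N$. Step 3 gives $f^*=f$, since both integrate to one.

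*Step 5: proof of (b).* Suppose that the larger degree $m$ of $S_l$ and $S_{l'}$ is at least one. Let $S_x^{(m)}$ be the homogeneous part of $S_x$ of degree $m$. By (7),

$$(i\lambda_n)^{-m}N^*_{n\sigma}(\tau)\to\sum_{x\in\{l,l'\}}S_x^{(m)}(-\sigma,1)e^{i\tau x}.$$

This limit is nonzero for all but finitely many $\sigma$. That contradicts (F1), because $B_\sigma$ has interior frequencies for infinitely many $\sigma$. So the $S_x$ are constants.

Both $\eta N$ and

$$zN=\big[fe^{zx+\eta F}\big]_l^{l'}-N[f']-\eta N[fF']$$

have the form (6) with constant $S_x$. Subtracting multiples of them, we may assume that $S_l=0$ and $q_1(l)=0$. If $I_\sigma=\emptyset$, then (8) gives

$$N^*_{n\sigma}(\tau)\to\Big\{S_{l'}+\frac{q_1(l')}{F'(l')-\sigma}\Big\}e^{i\tau l'}. \tag{9}$$

The frequency $l$ is absent, so this limit is zero by (F1). If $I_\sigma\ne\emptyset$, then (7) and (F1) show that the ratio in (F2), with $m=1$, converges to a constant $c(\sigma)$, and that $q_1=c(\sigma)f$ on $I_\sigma$. Now (F2) gives $q_1=0$, and (9) gives $S_{l'}=0$. What remains is $N^*=N[q_0]$, and Step 3 applies. ∎

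### Proof of Theorem 1

We show that $\nu_1$, or the pair $(\nu_1,\nu_2)$, is determined up to translation. The competing arc laws need not be curved, a fact used again in Theorem 2.

*Two bins.* Under C4, $\kappa(f_1^\eta)\ne\kappa(f_2^\eta)$ for almost every real $\eta$. In case (i), the chords of the two arcs have different slopes. In case (ii), the difference is a nonzero constant.

Let $\nu_1^*,\nu_2^*$ be any arc laws with $M_1N_2^*=M_2N_1^*$ on $\mathbb R\times\mathcal E$. By (3), every competing specification supplies such a pair. Since $\Psi\neq0$ near $t=0$, analytic continuation gives $N_1N_2^*=N_2N_1^*$, that is,

$$f_1^\eta*f_2^{*\eta}=f_2^\eta*f_1^{*\eta}.$$

By Lemma 2(a), $\ell_j^*=\ell_j$. After a common translation of the starred laws, $I_1^*=I_1$. Comparing the left endpoints of the two convolutions then gives $I_2^*=I_2$.

Lemma 2(b), with $g_j=f_j^{*\eta}$, shows that $N_1^*$ is tied to $N_1$. By Lemma 3(a), $\nu_1^*$ is a translate of $\nu_1$. The identity $N_1N_2^*=N_2N_1^*$ makes $\nu_2^*$ the same translate of $\nu_2$.

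*Hidden confounder.* Write $h^\eta=h(\cdot,\eta)$, so that $\Psi(t,\eta)=\mathcal Lh^\eta(it)$. The function $\kappa(h^\eta)$ is real analytic inside $\mathcal E$. If it is affine, uniqueness of Laplace transforms shows that the two end laws in C5 are rescalings of each other. They are then equal, and the function is constant. Consequently $\kappa(h^\eta)$ agrees with any nonconstant affine function only on a null set. By the last part of C5, this applies to $\kappa(f_1^\eta)$.

Let $\nu_1^*$ be any arc law for which $F^*$ takes different values at the two ends. Suppose that for each $\eta\in\mathcal E$ there is a profile $h^{*\eta}$ with

$$h^{*\eta}*f_1^{*\eta}=h^\eta*f_1^\eta .$$

For almost every $\eta$, $\kappa(h^\eta)$ differs from both $\kappa(f_1^\eta)$ and $\kappa(f_1^{*\eta})$. Lemma 2(a) therefore matches $f_1^{*\eta}$ with $f_1^\eta$, and $h^{*\eta}$ with $h^\eta$. After opposite translations of the two starred factors, the matched profiles have the same supports.

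Apply Lemma 2(b) to the profiles $(f_1^\eta,h^{*\eta})$, with $(g_1,g_2)=(f_1^{*\eta},h^\eta)$. It shows that $N_1^*$ is tied to $N_1$. By Lemma 3(a), $\nu_1^*$ is a translate of $\nu_1$.

*Conclusion.* The law of $A(U)$ is now known up to translation, and the mean constraints in (2) fix the translation. On the event that $\tilde Z$ has a given pattern of signs, the subprobability law of $(\log|\tilde Z_r|)_r$ is the corresponding law for $Z$ convolved with the law of $A(U)$. The characteristic function of $A(U)$ is entire, hence nonzero almost everywhere. Division determines the law of $Z$. ∎

### Proof of Theorem 2

*Part (a).* Let $\Gamma$ be $\Gamma_n$ with $M_j$ in place of $\hat M_j$. On $\mathcal E$ we have $\prod_{r\ne1}|Z_r|^{\eta_r}\le1+|Z|$. The strong law in $\mathcal H$ therefore gives $\sup_\Theta\|\Gamma_n-\Gamma\|\to0$ almost surely. The map $\Gamma$ is continuous on the compact set $\Theta$, and by the preceding proof its only zero is $\theta^0$. Hence $\hat\theta\to\theta^0$ in $C^{s-1}$, and $\hat\gamma\to\gamma$.

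*Part (b).* Put $k=b+4$, with $b=0$ for a hidden confounder, so that $s\ge k+3$. Let $\mathcal D$ be the linear space of perturbations $\dot\theta$ that have bounded weak derivatives up to order $s$ and satisfy $\int\dot a_1=0$. Let $L\dot\theta$ be the derivative of $\Gamma$ at $\theta^0$. In the two designs, respectively,

$$L\dot\theta=\Psi(N_1\dot N_2-N_2\dot N_1),\qquad L\dot\theta=\Psi\dot N_1+\dot\Psi N_1 .$$

Regard each component of $\dot\theta$ as a function of $(v,\eta)\in[0,1]\times\mathcal E$. Let $|\dot\theta|_*^2$ be the integral over $\eta$ of the sum of their squared $\|\cdot\|_{-k}$ norms in $v$.

**Lemma 4.** *There is a constant $C$ such that $|\dot\theta|_*\le C\|L\dot\theta\|$ for all $\dot\theta\in\mathcal D$.*

*Proof.* Transport $\dot a_j$ to $I_j$ by setting $\langle\beta_j,q\rangle=\int_0^1\dot a_j(v)\,q\{a_j^x(v)\}\,dv$. Then $\dot N_j(\cdot,\eta)=\mathcal Lg_j^\eta$, where

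$$g_j^\eta=e^{\eta\cdot F_j}(w_{0j}+\eta\cdot w_{1j}),\qquad w_{0j}=-\partial\beta_j^x,\qquad w_{1j}=\beta_j^y-F_j'\beta_j^x. \tag{10}$$

Give $\beta_j$ the norm of $H_{I_j}^{1-k}\times(H_{I_j}^{-k})^p$, written $|\beta_j|$. It dominates $\|\dot a_j\|_{-k}$ up to a constant. By (10) and Lemma 1(b), it is equivalent to the sum of $\|g_j^\eta\|_{-k}$ over any $p+1$ affinely independent values of $\eta$.

For a hidden confounder, set $f_2^\eta=h^\eta$, and define $g_2^\eta$, supported in the same interval, by $\mathcal Lg_2^\eta(it)=-\dot\Psi(t,\eta)$. In both designs let

$$T_\eta=g_1^\eta*f_2^\eta-g_2^\eta*f_1^\eta .$$

Then $L\dot\theta(t,\eta)$ equals $-\Psi(t,\eta)\mathcal LT_\eta(it)$ for two bins, and $\mathcal LT_\eta(it)$ for a hidden confounder. By C7 and Lemma 1(a) in the first case, and trivially in the second,

$$\|T_\eta\|_{1-k}^2\le C_\eta\int|L\dot\theta(t,\eta)|^2(1+t^2)^{-3}dt \tag{11}$$

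for $\eta$ in a set $\mathcal E_0$ of positive measure. We may assume that $\kappa(f_1^\eta)\ne\kappa(f_2^\eta)$ on $\mathcal E_0$.

We claim that $|\beta_1|\le C\|L\dot\theta\|$. If not, there is a sequence with $|\beta_{1n}|=1$ and $\|L\dot\theta_n\|\to0$. Passing to a subsequence, $\beta_{1n}$ converges weakly to some $\beta$, and $\|T_{\eta,n}\|_{1-k}\to0$ for almost every $\eta\in\mathcal E_0$. Let $g^\eta$ and $\dot N$ correspond to $\beta$ through (10).

Fix such an $\eta$. By Lemma 1(b), $g_{2n}^\eta$ is bounded in the norm $\|\cdot\|_{-k}$. Any of its weak limit points $g_2$ satisfies

$$g^\eta*f_2^\eta=g_2*f_1^\eta. \tag{12}$$

Lemma 2(c), applied to the differences along subsequences, gives $\|g_{1n}^\eta-g^\eta\|_{-k}\to0$. Using $p+1$ affinely independent values of $\eta$, we conclude that $\beta_{1n}\to\beta$ in norm. Thus $|\beta|=1$.

By (12) and Lemma 2(b), $\mathcal Lg^\eta=R_\eta\mathcal Lf_1^\eta$ with $R_\eta$ rational. In particular, $\dot N$ is tied to $N_1$. The polynomial part of $R_\eta$ has degree at most $k+1$, and acts on $f_1^\eta\in C^{k+2}(I_1)$ as a differential operator. The proper fractional part acts as convolution with an exponential polynomial on $[0,\infty)$. Hence $g^\eta$ is a $C^1$ function on $I_1$ plus point masses and their derivatives, of order at most $k$, at the two endpoints.

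Solving (10) at $p+1$ affinely independent values of $\eta$ shows that $w_0$ and $w_1$ also have this form. So $\dot N$ has the form (6), and Lemma 3(b) gives

$$\dot N=(c_0+c_1z+c_2\cdot\eta)N_1 .$$

At the origin, $\dot N$ vanishes, and its gradient is $\langle\beta,1\rangle=\lim\int\dot a_{1n}=0$. All three coefficients therefore vanish. Then $\beta=0$, a contradiction. This proves the claim.

It remains to bound the other components. Lemma 1(b) gives, uniformly in $\eta\in\mathcal E$,

$$\|g_2^\eta\|_{-k}\le C\big(\|T_\eta\|_{1-k}+|\beta_1|\big). \tag{13}$$

For two bins, suppose that $\|L\dot\theta_n\|\to0$. By (11), (13) and the claim, $g_{2n}^\eta\to0$ along a subsequence for almost every $\eta\in\mathcal E_0$. Hence $|\beta_{2n}|\to0$ along that subsequence. This excludes $|\beta_{2n}|\equiv1$ and proves $|\beta_2|\le C\|L\dot\theta\|$.

For a hidden confounder, (11) holds on all of $\mathcal E$ with $C_\eta=1$, and

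$$-g_2^\eta=\dot\alpha_0h^\eta-\partial\{h^\eta\cdot(\dot\alpha\circ\alpha^{-1})\}.$$

Testing against the constant function bounds $|\dot\alpha_0(\eta)|$ by $C\|g_2^\eta\|_{-k}$. Lemma 1(b) then gives the same bound for $\|\dot\alpha(\cdot,\eta)\|_{-k}$. Square (13) and integrate over $\eta$. ∎

We now prove (b). The definition of $\hat M_j$ gives

$$\xi_n:=\Gamma_n(\theta^0)=n^{-1}\sum_i\zeta_i+o_p(n^{-1/2}),$$

where the $\zeta_i$ are independent copies of a centered, square integrable, $\mathcal H$-valued function of one observation.

For $\theta^0+\dot\theta\in\Theta$, write $\Gamma_n(\theta^0+\dot\theta)=\xi_n+L\dot\theta+\mathrm{rem}$. Let $\varrho(\eta)^2$ be the sum of the squared $L^2[0,1]$ norms of the components of $\dot\theta$. Taylor's formula yields

$$|\mathrm{rem}|\le C(1+t^2)\varrho^2+C(1+|t|)\,\varrho\sum_j|\hat M_j-M_j| .$$

The function $1+t^2$ belongs to $\mathcal H$, and $\|(1+|t|)(\hat M_j-M_j)\|=O_p(n^{-1/2})$. By (4) and Lemma 4,

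$$\|\mathrm{rem}\|\le\|\dot\theta\|_{C^k}\big\{C\|L\dot\theta\|+O_p(n^{-1/2})\big\}, \tag{14}$$

where the $O_p$ term does not depend on $\dot\theta$.

Put $\dot\theta_n=\hat\theta-\theta^0$. By (a), $\|\dot\theta_n\|_{C^k}\to0$. Since $\|\Gamma_n(\hat\theta)\|\le\|\xi_n\|$, (14) gives $\|L\dot\theta_n\|=O_p(n^{-1/2})$. The remainder at $\hat\theta$ is therefore $o_p(n^{-1/2})$.

Let $\Pi$ be the orthogonal projection onto the closure of $L\mathcal D$. Choose increasing finite-dimensional subspaces $\mathcal D_m\subset\mathcal D$ whose images have dense union in that closure, and let $\Pi_m$ project onto $L\mathcal D_m$.

For fixed $m$, the point $\theta^0-L^{-1}\Pi_m\xi_n$ belongs to $\Theta$ with probability tending to one, by C6. Its remainder is also $o_p(n^{-1/2})$. Comparing its discrepancy with that of $\hat\theta$, and using Pythagoras' theorem, gives

$$\|L\dot\theta_n+\Pi\xi_n\|^2\le\|(\Pi-\Pi_m)\xi_n\|^2+o_p(n^{-1}).$$

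Since $E\|(\Pi-\Pi_m)\zeta_1\|^2\to0$ as $m\to\infty$, it follows that

$$L\dot\theta_n=-n^{-1}\sum_i\Pi\zeta_i+o_p(n^{-1/2}).$$

Finally, for fixed $\lambda$,

$$\int e^{\lambda\cdot\hat a_j}-\int e^{\lambda\cdot a_j}=\int e^{\lambda\cdot a_j}\,\lambda\cdot(\hat a_j-a_j)+O(\|\hat a_j-a_j\|_0^2).$$

The last term is $o_p(n^{-1/2})$ by (4) and Lemma 4. The linear functional on the right is bounded by $C|\dot\theta|_*\le C\|L\dot\theta\|$. By the Riesz representation theorem, it is the inner product of $L\dot\theta_n$ with a fixed element of $\mathcal H$. Thus $\hat\mu(\lambda)$ is asymptotically linear. So are the sample moments, since $E|Z|^4<\infty$. The delta method completes the proof. ∎

### Proof of Proposition 1

Let $\varphi$ be the density of $(\log X,\log Y)$, with covariance matrix $\Sigma$. In bin $j$, the logarithms of the observations have density $p_j(\cdot)=\int_0^1\varphi\{\cdot-a_j(v)\}\,dv$.

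Perturb $\Sigma_{xy}$ by $\tau$, and $a_j$ by $\tau\dot a_j$, where $\dot a_j$ is smooth and compactly supported in $(0,1)$. Move the normalizing constants of the distortions into $Z$. For small $\tau$ this is a regular parametric submodel satisfying C1–C4.

Suppose that $q\in L^2(p_j)$ is orthogonal to all scores produced by $\dot a_j$ alone. Put $H(a)=\int q(\xi)\varphi(\xi-a)\,d\xi$. This function is real analytic, because $p_j(\xi)\ge c\,\varphi(\xi)e^{-C|\xi|}$. Orthogonality says that $\nabla H=0$ on the arc.

A nonzero real analytic function cannot vanish on a nowhere analytic graph. Otherwise one of its partial derivatives, possibly of order zero, would vanish on the graph and have a nonzero gradient at one of its points. The implicit function theorem would then make the graph analytic near that point.

Hence $H$ is constant. The inner product of $q$ with the score for $\Sigma_{xy}$ is $\int_0^1\partial_x\partial_yH\{a_j(v)\}\,dv=0$. That score therefore lies in the closure of the scores produced by $\dot a_j$.

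For any $\epsilon>0$, we can thus choose $\dot a_1,\dot a_2$ so that the submodel has information less than $\epsilon$. By the Cauchy–Schwarz inequality, the derivatives of $EX=E\tilde X$ and $EY=E\tilde Y$ along it are $O(\epsilon^{1/2})$. It follows that the derivative of

$$\gamma_1=\frac{EY}{EX}\cdot\frac{e^{\Sigma_{xy}}-1}{e^{\Sigma_{xx}}-1}$$

stays bounded away from zero as $\epsilon\to0$. The information for $\gamma_1$ is therefore zero. By the convolution theorem, the limit law of a regular root-$n$ estimator would have normal factors of arbitrarily large variance, which is impossible. ∎
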